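# Nonsmooth Nonconvex-Concave Minimax Optimization: Near-Optimal Rates for Goldstein Saddle Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic zeroth-order complexity of $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathbb E[F(x,y;\xi)]$, where the objective is Lipschitz and concave in $y$, but need not be smooth or weakly convex. For $\mu$-strongly concave objectives, Shi and Luo (2026) find a Goldstein saddle stationary point (GSSP) with $O((d_x+d_y)^3\mu^{-3}\delta^{-4}\epsilon^{-3})$ function evaluations. Under the same assumptions we obtain
$$\widetilde O\big(d_x\delta^{-1}\epsilon^{-3}+d_xd_y\mu^{-1}\delta^{-2}\epsilon^{-2}+d_xd_y\mu^{-3}\delta^{-4}\big).$$
The leading term depends on neither $\mu$ nor $d_y$, and we prove that it is optimal up to logarithms. For concave objectives we improve the rate from $\epsilon^{-6}$ to $\widetilde O(\epsilon^{-3})$, whose exponent is also optimal. The algorithm is a cutting-plane method with soft, noisy cuts. We also show that stationarity of the primal function cannot be reached with a leading term independent of $\mu$.

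## 1 Introduction

The subject of this paper is the stochastic minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)\triangleq\mathbb E[F(x,y;\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are convex, $f$ is Lipschitz and concave in $y$, and only values of $F$ are available. We write $d=d_x+d_y$.

Most guarantees for (1) rely on smoothness or weak convexity (Lin et al., 2025). Under mean-square smoothness, Zhang et al. (2026a) reach game stationarity with $O(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients when the condition number is $\kappa$, and with $O(\epsilon^{-9/2})$ in the concave case. Shi and Luo (2026) removed both requirements. They defined GSSPs and found them by variance-reduced descent ascent on a smoothed objective.

Nonsmooth minimization is much cheaper than these bounds. A $(\delta,\epsilon)$-Goldstein stationary point costs $O(d_x\delta^{-1}\epsilon^{-3})$ evaluations (Cutkosky et al., 2023; Kornowski and Shamir, 2024). This rate was recently extended to convex constraints (Li et al., 2026; Buzaglo and Kornowski, 2026). We therefore ask: *does the inner maximization have to increase the leading cost at all?*

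We show that it does not in the strongly concave case. Our contributions are as follows.

- We find a GSSP at the cost of minimization, up to logarithms, whenever $\epsilon\le\mu\delta/d_y$. In every regime, each term of our bound improves on Theorem 2 of Shi and Luo (2026), again up to logarithms. The output is a GSSP for all stepsizes at once (Theorem 1).
- We obtain the rate $\widetilde O(\epsilon^{-3})$ for concave objectives (Corollary 2).
- We prove a matching lower bound for the leading term, and a larger one for stationarity of the primal function (Theorem 3).

**Table 1.** Function evaluations needed to find a GSSP in the nonconvex-strongly-concave (NC-SC) and nonconvex-concave (NC-C) cases. Constants and logarithms are omitted. Here $L$ is the Lipschitz parameter, $\Delta$ is the initial primal gap, $\bar\Delta=\Delta+\delta L$, and $D_y$ bounds the diameter of $\mathcal Y$. The NC-C rows assume $\delta\le D_y\le\bar\Delta/\epsilon$.

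| Setting | Result | Complexity |
|---|---|---|
| NC-SC | Shi and Luo (2026), Theorem 2 | $\dfrac{d^3L^5\bar\Delta}{\mu^3\delta^4\epsilon^3}$ |
| NC-SC | Theorem 1 | $\dfrac{d_xL^2\bar\Delta}{\delta\epsilon^3}+\dfrac{d_xd_yL^2\bar\Delta}{\mu\delta^2\epsilon^2}+\dfrac{d_xd_yL^2\bar\Delta}{\mu^3\delta^4}$ |
| NC-C | Shi and Luo (2026), Corollary 3 | $\dfrac{d^3L^5D_y^3\bar\Delta}{\delta^4\epsilon^6}$ |
| NC-C | Corollary 2 | $\dfrac{d_xd_yL^2D_y^3\bar\Delta}{\delta^4\epsilon^3}$ |
| Both | Lower bound, Theorem 3(a) | $\dfrac{d_xL^2\Delta}{\delta\epsilon^3}$ |

**Paper Organization.** Section 2 states the assumptions and criteria. Section 3 collects the smoothing tools. Section 4 gives the algorithm and its complexity, and Section 5 gives the lower bounds. Section 6 discusses related work, and Section 7 lists open questions. All proofs are in the appendices.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For a set $\mathcal Z$, let $\mathcal Z_a$ be its closed $a$-neighborhood, $\Pi_{\mathcal Z}$ the projection onto it, and $N_{\mathcal Z}(z)$ its normal cone at $z$.

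### 2.1 Assumptions

We use the setting of Shi and Luo (2026).

**Assumption 1.** The function $F(\cdot,\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathcal X_\delta\times\mathcal Y_\delta$, and $\mathbb E[L(\xi)^2]\le L^2$.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal Y$ are closed and convex, and $\mathcal Y$ has diameter at most $D_y$. We are given $(x_0,y_0)\in\mathcal X\times\mathcal Y$ such that the primal function $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$.

**Assumption 3.** For each $x\in\mathcal X_\delta$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y_\delta$. The value $\mu=0$ means concave.

Applying Assumption 3 to a segment of length $2\delta$ gives $\mu\delta\le2L$. We always take $0<\epsilon\le L$.

One call to the stochastic zeroth-order oracle returns $F(x,y;\xi^{(l)})$ for a chosen point of $\mathcal X_\delta\times\mathcal Y_\delta$ and a chosen index $l$. The samples $\xi^{(1)},\xi^{(2)},\dots$ are i.i.d. and unobserved. Our algorithm uses each sample twice, while our lower bounds allow arbitrary reuse.

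### 2.2 Goldstein Saddle Stationary Points

The Goldstein subdifferential $\partial_\delta h(z)$ is the convex hull of the Clarke subdifferentials of $h$ at points within distance $\delta$ of $z$.

**Definition 1** (Shi and Luo, 2026). A feasible pair $(x,y)$ is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP if
$$\min_{g\in\partial_\delta f(x,y)}\frac{\|x-\Pi_{\mathcal X}(x-\eta_xg_x)\|}{\eta_x}\le\epsilon
\quad\text{and}\quad
\min_{g\in\partial_\delta f(x,y)}\frac{\|\Pi_{\mathcal Y}(y+\eta_yg_y)-y\|}{\eta_y}\le\epsilon .$$

**Definition 2** (Liu et al., 2024). A point $x\in\mathcal X$ is an $(\eta,\delta,\epsilon)$-generalized Goldstein stationary point (GGSP) of $\Phi$ if $\min_{g\in\partial_\delta\Phi(x)}\|x-\Pi_{\mathcal X}(x-\eta g)\|/\eta\le\epsilon$.

A random point meets a criterion *in expectation* if the expectations of these minima are at most $\epsilon$.

We bound residuals that involve no stepsize. Put $R_x(g)=\operatorname{dist}(-g_x,N_{\mathcal X}(x))$ and $R_y(g)=\operatorname{dist}(g_y,N_{\mathcal Y}(y))$. With $g$ ranging over $\partial_\delta f(x,y)$, define
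$$\mathcal R_\delta(x,y)=\max\Big\{\min_gR_x(g),\ \min_gR_y(g)\Big\},\qquad
\mathcal R^{\rm joint}_\delta(x,y)=\min_g\max\{R_x(g),R_y(g)\}.$$
Projections are nonexpansive, and $z=\Pi_{\mathcal Z}(z+v)$ for $v\in N_{\mathcal Z}(z)$. Hence $\mathcal R_\delta$ bounds both minima in Definition 1 for all $\eta_x,\eta_y>0$. The larger quantity $\mathcal R_\delta^{\rm joint}$ asks for one subgradient that serves both players.

## 3 Randomized Smoothing and the Dual Subproblem

In this section Assumptions 1–3 hold with $\mu>0$. For a sufficiently large absolute constant $C_1$, set
$$\tilde\epsilon=\frac{\epsilon}{300},\qquad r=\frac\delta{16},\qquad \gamma=\min\{r\tilde\epsilon,\mu r^2\},\qquad \Lambda=\Big\lceil C_1\log\frac{d\bar\Delta}{\gamma}\Big\rceil .$$
Note that $\bar\Delta/\gamma\ge16\max\{L/\tilde\epsilon,\ L/(\mu r)\}$.

For $z\in\mathcal X\times\mathcal Y_{\delta/2}$, define
$$f_r(z)=\mathbb E[f(z+rv)],\qquad \mathbf g(z)=\frac d{2r}\big(F(z+rw;\xi)-F(z-rw;\xi)\big)w,$$
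where $v$ and $w$ are uniform on the unit ball and the unit sphere of $\mathbb R^d$, respectively.

**Proposition 1** (Lin et al., 2022). The function $f_r$ is continuously differentiable and $L$-Lipschitz. Moreover, $|f_r-f|\le rL$, $\nabla f_r(z)\in\partial_rf(z)$, and $\mathbb E[\mathbf g(z)]=\nabla f_r(z)$.

The usual bound on $\mathbb E\|\mathbf g\|^2$ is $O(dL^2)$. We need the finer fact that this second moment is spread over all directions.

**Lemma 1.** Let $z,z'\in\mathcal X\times\mathcal Y_{\delta/2}$.

(a) $\mathbb E[\mathbf g(z)\mathbf g(z)^\top]\preceq C_2L^2I$ for an absolute constant $C_2$.

(b) For $\alpha>0$ and $\zeta\le1/2$, the difference $f_r(z')-f_r(z)$ can be estimated within $\alpha\|z'-z\|$, with probability at least $1-\zeta$, using $O((1+L^2/\alpha^2)\log(1/\zeta))$ calls.

We relax the dual constraint to $\mathcal Y_{\delta/2}$ and introduce a multiplier $p\in\mathbb R^{d_y}$:
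$$h_p(x,y)=f_r(x,y)-\langle p,y\rangle,\qquad \Psi_p(x)=\max_{y\in\mathcal Y_{\delta/2}}h_p(x,y).$$
Averaging preserves strong concavity. Thus the maximizer $y_p(x)$ is unique, and
$$h_p(x,y)\le\Psi_p(x)-\frac\mu2\|y-y_p(x)\|^2\qquad\text{for all }y\in\mathcal Y_{\delta/2}.\tag{2}$$
Adding (2) at $(x,y_p(x'))$ and at $(x',y_p(x))$ gives
$$\mu\|y_p(x)-y_p(x')\|^2\le2L\|x-x'\|.\tag{3}$$

**Lemma 2.** There is a procedure $\mathrm{Max}(x,p)$ that uses $O(\Lambda^2d_yL^2/(\mu\gamma))$ calls and returns $y\in\mathcal Y_{\delta/2}$ such that, with probability at least $1-e^{-\Lambda}$,
$$\Psi_p(x)-h_p(x,y)\le\gamma/32\qquad\text{and}\qquad\|y-y_p(x)\|\le r/4.\tag{4}$$

## 4 Finding Approximate GSSPs with a Near-Optimal Rate

We first describe the algorithm and then analyze its complexity.

### 4.1 Cutting-Plane Gradient-Free Descent Ascent

Each round searches for a descent direction of length at most $r$. To test a direction, we follow it until it ends or until the dual maximizer has moved by about $3r$. We then measure the slope at the *new* maximizer. A negative slope yields descent: of order $r\tilde\epsilon$ after a full step, and of order $\mu r^2$ after a shortened step, by (2). Otherwise we obtain a nearby gradient that cuts off the direction.

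A cutting-plane search tests only $\widetilde O(d)$ directions, so it needs few dual solves. However, estimating every cut accurately in norm would cost another factor $d$. We use only $O(L^2/\epsilon^2)$ samples per cut, and we impose the cuts through hinge penalties. The resulting certificate has small weights, so the errors average out.

Let $\mathcal W$ be either $\mathbb R^{d_x}\times\{0\}$ or $\mathbb R^d$. Set
$$n=\dim\mathcal W,\quad N=16n\Lambda,\quad T=2\lceil4\bar\Delta/\gamma\rceil,\quad b=\lceil C_2L^2/\tilde\epsilon^2\rceil,\quad\beta=\gamma/r^2 .$$

**Algorithm 1: Cutting-Plane Gradient-Free Descent Ascent (CP-GFDA).** Start with $x=x_0$ and $p=0$, and perform $T$ rounds of the following steps.

1. Set $y=\mathrm{Max}(x,p)$, $\hat y=\Pi_{\mathcal Y}(y+p/\beta)$ and $p^+=p+\beta(y-\hat y)$.
2. If $\|y-\hat y\|\ge r$, set $p\leftarrow p^+$ and end the round.
3. Let $\mathcal U=\{u\in\mathcal W:\|u\|\le r,\ x+u_x\in\mathcal X\}$. For $i=1,\dots,N$:
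   - (a) Let $u_i$ be the mean of the density on $\mathcal U$ proportional to $e^{-\phi_{i-1}}$, where $\phi_k(u)=\sum_{j\le k}\big(4+\langle\hat g_j,u\rangle/(r\tilde\epsilon)\big)_+$.
   - (b) Set $(s,y')=\mathrm{Probe}(u_i)$, $z_i=(x,\,y'-su_{i,y})$ and $z_i'=z_i+su_i$.
   - (c) Estimate $\theta_i=(h_p(z_i')-h_p(z_i))/s$ by Lemma 1(b) with $\alpha=\tilde\epsilon$ and $\zeta=e^{-\Lambda}$. If the estimate is at most $-2r\tilde\epsilon$, set $x\leftarrow x+su_{i,x}$ and end the round.
   - (d) Average $b$ independent copies of $\mathbf g(z)-(0,p)$, with $z$ uniform on $[z_i,z_i']$. Project the average onto $\mathcal W$, and then onto $\{g\in\mathcal W:\langle g,u_i\rangle\ge-3r\tilde\epsilon\}$. Call the result $\hat g_i$.
4. Find weights $\lambda_i\in[0,32/N]$ with sum one such that $\bar g=\sum_i\lambda_i\hat g_i$ satisfies $\min_{u\in\mathcal U}\langle\bar g,u\rangle\ge-4r\tilde\epsilon$. Take a minimizer $\hat u$ and record the pair $(x+\hat u_x,\hat y)$.

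Return a uniformly random recorded pair.

**Algorithm 2: $\mathrm{Probe}(u)$.**

1. Set $y'=\mathrm{Max}(x+u_x,p)$. If $\|y'-y\|\le4r$, return $(1,y')$. Otherwise set $[s_-,s_+]=[0,1]$.
2. Repeat at most $\Lambda$ times:
   - Set $s=(s_-+s_+)/2$ and $y'=\mathrm{Max}(x+su_x,p)$.
   - If $\|y'-y\|<3r$, set $s_-=s$. If $\|y'-y\|>4r$, set $s_+=s$. In the remaining case, return $(s,y')$.

Densities are taken in the affine hull of $\mathcal U$. If Probe returns nothing or the weights do not exist, the round ends without action. If no pair is recorded, the output is $(x_0,y_0)$.

### 4.2 The Complexity Analysis for CP-GFDA

We use the Lyapunov function
$$\mathcal L(x,p)=\Psi_p(x)+\max_{y\in\mathcal Y}\langle p,y\rangle .$$

**Lemma 3.** Suppose that every call to Max satisfies (4), and that every $\theta_i$ is estimated within $r\tilde\epsilon$. Then Probe always returns, each update of $x$ or $p$ decreases $\mathcal L$ by at least $\gamma/4$, and there are at most $T/2$ updates.

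The next lemma provides the certificate in a round with no update.

**Lemma 4.** If a round reaches Step 4 and $\|\hat g_i\|\le\tilde\epsilon e^\Lambda/32$ for all $i$, then the required weights exist.

The weights depend on the noise, so we need an error bound that holds for all weights simultaneously.

**Lemma 5.** Let $e_1,\dots,e_N\in\mathbb R^n$ be adapted to a filtration $(\mathcal F_i)$, with $\mathbb E[e_ie_i^\top\mid\mathcal F_{i-1}]\preceq\tilde\epsilon^2I$. If $N\ge n\log n$, then
$$\mathbb E\sup_{\|v\|\le1}\sum_{i=1}^N|\langle e_i,v\rangle|\le3N\tilde\epsilon .$$

These lemmas lead to our main result.

**Theorem 1.** Under Assumptions 1–3 with $\mu>0$, CP-GFDA makes
$$O\left(\Lambda^2\,\frac{nL^2\bar\Delta}{\delta\epsilon^3}+\Lambda^4\,\frac{nd_yL^2\bar\Delta}{\mu\delta^2\epsilon^2}+\Lambda^4\,\frac{nd_yL^2\bar\Delta}{\mu^3\delta^4}\right)$$
oracle calls, and its output has the following guarantees.

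(a) If $\mathcal W=\mathbb R^{d_x}\times\{0\}$, so that $n=d_x$, then $\mathbb E[\mathcal R_\delta]\le\epsilon$. In particular, the output is an $(\eta_x,\eta_y,\delta,\epsilon)$-GSSP in expectation for all $\eta_x,\eta_y>0$.

(b) If $\mathcal W=\mathbb R^d$, so that $n=d$, then $\mathbb E[\mathcal R_\delta^{\rm joint}]\le\epsilon$.

For concave objectives we regularize the dual variable, as Shi and Luo (2026) do.

**Corollary 2.** Suppose Assumptions 1–3 hold with $\mu=0$. Run CP-GFDA with accuracy $\epsilon/2$ on
$$F(x,y;\xi)-\frac{\epsilon}{4(D_y+\delta)}\|y-y_0\|^2 .$$
Then guarantees (a) and (b) hold for the original objective, and the number of calls is
$$\widetilde O\left(\frac{nd_yL^2(D_y+\delta)^3(\bar\Delta+\epsilon D_y)}{\delta^4\epsilon^3}\right).$$

## 5 Lower Bounds for the Objective and the Primal Function

On a bounded domain, a sufficiently large stepsize makes Definitions 1 and 2 trivial. We therefore take primal stepsizes of at most $\delta/\epsilon$. This range includes those used by Shi and Luo (2026).

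**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let
$$0<\mu\le cL/\delta,\qquad \epsilon\le c\min\{\Delta/\delta,\ \delta L^2/\Delta\},\qquad 0<\eta\le\delta/\epsilon .$$
Consider a randomized algorithm that makes at most $Q$ oracle calls on every instance satisfying Assumptions 1–3.

(a) Suppose $d_x\ge C\log(L/\epsilon)$. If the algorithm returns an $(\eta,\eta_y,\delta,\epsilon)$-GSSP in expectation on every instance, for some $\eta_y>0$, then
$$Q\ge c\,\frac{d_xL^2\Delta}{\delta\epsilon^3}.$$

(b) Suppose $\min\{d_x,d_y\}\ge C\log(L^2/(\mu\delta\epsilon))$ and $D_y\ge C\sqrt{\delta L/\mu}$. If the algorithm returns an $(\eta,\delta,\epsilon)$-GGSP of $\Phi$ in expectation on every instance, then
$$Q\ge c\,\frac{\min\{d_x,d_y\}L^3\Delta}{\mu\delta^2\epsilon^3}.$$

Suppose that the conditions of part (a) hold, together with $\Delta\ge\delta L$ and $\epsilon\le\mu\delta/d_y$. Then Theorems 1 and 3 determine the complexity of finding a GSSP:
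$$\widetilde\Theta\left(\frac{d_xL^2\Delta}{\delta\epsilon^3}\right).$$
Strongly concave instances are concave, so the exponents of $\epsilon$ and $d_x$ in Corollary 2 are optimal as well.

Part (b) separates the two criteria. When it applies in this regime and $d_y\ge d_x$, primal stationarity is more expensive by a factor of at least $L/(\mu\delta)$, up to logarithms.

## 6 Comparison with Related Work

1. **Nonsmooth minimax problems.** The closest work is Shi and Luo (2026). Put $K=L/(\mu\delta)\ge1/2$ and ignore logarithms. Their bound exceeds the three terms of Theorem 1 by factors of at least $d^2K^3$, $dK^2L/\epsilon$ and $dL^3/\epsilon^3$, respectively. Their proof supplies one subgradient for both players, and Theorem 1(b) keeps this property.

2. **Smooth minimax problems.** One could apply the method of Zhang et al. (2026a) to the smoothed objective. Its guarantee keeps a factor $\mu^{-3/2}$ in the $\epsilon^{-3}$ term, and gives $\epsilon^{-9/2}$ in the concave case.

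3. **Goldstein methods.** The alternative between descent and a new subgradient comes from Zhang et al. (2020). Davis et al. (2022) combined it with a center-of-gravity method under exact oracles. The final shift by $\hat u_x$ is taken from Li et al. (2026), and Buzaglo and Kornowski (2026) use a related step. The duality between hinge penalties and capped weights is familiar from soft-margin and smooth boosting (Servedio, 2003). The multiplier update is a dual proximal gradient step. What we add is the stopped probe at the new maximizer and the use of soft cuts whose errors are large in norm.

4. **Lower bounds.** For minimization on a ball, Zhang et al. (2026b) already proved a bound of order $d_x\delta^{-1}\epsilon^{-3}$. Xia and Yuan (2026) treat global versions. We do not claim the order in Theorem 3(a) as new. Our proof covers the present model from logarithmic dimension onward, and it also yields part (b). It builds on the hidden paths of Vavasis (1993) and the random chains of Carmon et al. (2020).

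## 7 Conclusion and Future Directions

At high accuracy, finding a GSSP of a strongly concave problem costs as many function evaluations as nonsmooth minimization, up to logarithms. The exponent $\epsilon^{-3}$ remains attainable under concavity alone.

We have not shown that the lower-order terms of Theorem 1, or the factor $d_y(D_y/\delta)^3$ in Corollary 2, are necessary. Our guarantees count oracle calls only. The means in Step 3(a) require no calls, but they are much harder to compute than projected gradient steps. Reaching the same rate with inexpensive updates remains open.

## A Proofs for Results in Section 3

### A.1 Proof of Lemma 1

(a) A $G$-Lipschitz function on the unit sphere of $\mathbb R^d$ has fourth central moment at most $CG^4/d^2$ (Shamir, 2017). For fixed $\xi$, the function $\varphi(w)=F(z+rw;\xi)-F(z-rw;\xi)$ is odd and $2rL(\xi)$-Lipschitz. Also, $\mathbb E\langle w,v\rangle^4\le3/d^2$ for a unit vector $v$. Hence
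$$\mathbb E_w\langle\mathbf g(z),v\rangle^2\le\frac{d^2}{4r^2}\big(\mathbb E\varphi^4\big)^{1/2}\big(\mathbb E\langle w,v\rangle^4\big)^{1/2}\le C_2L(\xi)^2 .$$
Taking the expectation over $\xi$ proves the claim.

(b) For $v$ uniform in the unit ball, $F(z'+rv;\xi)-F(z+rv;\xi)$ is an unbiased estimate with variance at most $L^2\|z'-z\|^2$. By Chebyshev's inequality, the mean of $\lceil4L^2/\alpha^2\rceil$ copies has the required accuracy with probability at least $3/4$. Take the median of $O(\log(1/\zeta))$ such means. ∎

### A.2 Proof of Lemma 2

Write $y^*=y_p(x)$. From any $y_1\in\mathcal Y_{\delta/2}$, iterate
$$y_{t+1}=\Pi_{\mathcal Y_{\delta/2}}\big(y_t+\eta_t(v_t-p)\big),\qquad \eta_t=\frac2{\mu(t+1)},$$
where $v_t$ is the $y$-block of $\mathbf g(x,y_t)$. Lemma 1(a) gives $\mathbb E\|v_t\|^2\le C_2d_yL^2$.

Put $D_t=\|y_t-y^*\|^2$ and $m_t=\|y_{t+1}-y_t\|$. The projection inequality gives
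$$\langle v_t-p,\,y^*-y_{t+1}\rangle\le\frac{D_t-D_{t+1}-m_t^2}{2\eta_t}.$$
Strong concavity at $y_t$, Lipschitz continuity of $f_r$ and unbiasedness give
$$\mathbb E[\Psi_p(x)-h_p(x,y_{t+1})]\le\mathbb E\Big[\langle v_t-p,\,y^*-y_{t+1}\rangle+(\|v_t\|+L)m_t-\frac\mu2D_t\Big].$$
Combining the two bounds and maximizing over $m_t$, we get
$$t\,\mathbb E[\Psi_p(x)-h_p(x,y_{t+1})]\le\frac\mu4\mathbb E\big[t(t-1)D_t-t(t+1)D_{t+1}\big]+\frac{Cd_yL^2}{\mu}.$$
Following Lacoste-Julien et al. (2012), average $y_2,\dots,y_{K+1}$ with weights proportional to $1,\dots,K$. The sum telescopes, so the average has expected gap $O(d_yL^2/(\mu K))$ for every $p$.

Choose $K=O(d_yL^2/(\mu\gamma))$ so that this expected gap is at most $\gamma/400$. Call an output *good* if its gap is at most $\gamma/100$. An output is good with probability at least $3/4$. By (2), a good output lies within $a=\sqrt{\gamma/(50\mu)}$ of $y^*$.

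We now amplify the success probability in the manner of Nemirovski and Yudin (1983). Make $O(\Lambda)$ independent runs, so that more than half are good with probability at least $1-e^{-\Lambda}/2$. Select an output $y^0$ that has more than half of the outputs within distance $2a$, or return $y_1$ if there is none. When a majority is good, such a cluster exists and contains a good output.

For each member $y^j$ of the cluster, estimate $h_p(x,y^j)-h_p(x,y^0)$ within $\gamma/100$, with total failure probability at most $e^{-\Lambda}/2$. By Lemma 1(b) and $L^2/(\mu\gamma)\ge1$, this costs $O(\Lambda^2L^2/(\mu\gamma))$ calls. The member with the largest estimate has gap at most $3\gamma/100<\gamma/32$. The distance bound in (4) follows from (2) and $\gamma\le\mu r^2$. ∎

## B Proofs for Results in Section 4

### B.1 Proof of Lemma 3

*Multiplier updates.* The definition of $\hat y$ gives $p^+\in N_{\mathcal Y}(\hat y)$. Therefore
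$$\max_{\mathcal Y}\langle p^+,\cdot\rangle-\max_{\mathcal Y}\langle p,\cdot\rangle\le\langle p^+-p,\hat y\rangle .$$
Inequality (2) implies
$$\Psi_{p^+}(x)\le\Psi_p(x)-\langle p^+-p,y_p(x)\rangle+\frac{\|p^+-p\|^2}{2\mu}.$$
Let $a=\|y-\hat y\|\ge r$. Adding these bounds and using (4) and $\beta\le\mu$, we obtain
$$\mathcal L(x,p^+)-\mathcal L(x,p)\le-\beta a^2+\frac{\beta ar}4+\frac{\beta a^2}2\le-\frac{\beta r^2}4=-\frac\gamma4 .$$

*Termination of Probe.* Let $\varphi(s)=\|y_p(x+su_x)-y\|$. By (4), the bisection maintains $\varphi(s_-)\le13r/4$ and $\varphi(s_+)\ge15r/4$. The two maximizers are thus at least $r/2$ apart, and (3) forces $s_+-s_-\ge\mu r/(8L)>2^{-\Lambda}$. Hence Probe returns before completing $\Lambda$ halvings.

*Primal updates.* In Step 3 we have $\|y-\hat y\|<r$. The dual component of every point of $[z_i,z_i']$ is therefore within $6r$ of $\hat y$, and the segment lies in $\mathcal X\times\mathcal Y_{\delta/2}$.

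An update occurs only if $\theta_i\le-r\tilde\epsilon$. Since $z_i'=(x+su_{i,x},y')$, inequalities (4) and (2) give
$$\begin{aligned}
\Psi_p(x+su_{i,x})&\le h_p(z_i)+s\theta_i+\frac\gamma{32}\\
&\le\Psi_p(x)-\frac\mu2\|y'-su_{i,y}-y_p(x)\|^2-sr\tilde\epsilon+\frac\gamma{32}.
\end{aligned}$$
If $s=1$, then $sr\tilde\epsilon\ge\gamma$. Otherwise $\|y'-y\|\ge3r$, so the norm above is at least $7r/4$, and the quadratic term is at least $\gamma$. In both cases $\mathcal L$ decreases by more than $\gamma/4$.

*Number of updates.* For all $x\in\mathcal X$ and all $p$,
$$\mathcal L(x,p)\ge\max_{\mathcal Y}f_r(x,\cdot)\ge\inf_{\mathcal X}\Phi-rL .$$
Initially, $\mathcal L(x_0,0)\le\Phi(x_0)+\delta L/2+rL$. The total decrease is thus at most $\bar\Delta$, which allows at most $4\bar\Delta/\gamma\le T/2$ updates. ∎

### B.2 Proof of Lemma 4

We use Grünbaum's inequality for log-concave distributions: every closed halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).

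Let $V_i=\int_{\mathcal U}e^{-\phi_i}$. On the halfspace $\langle\hat g_i,u-u_i\rangle\ge0$, Step 3(d) ensures $\phi_i-\phi_{i-1}\ge1$. Elsewhere this difference is nonnegative. Since $\phi_{i-1}$ is convex,
$$V_i\le\big(1-e^{-1}(1-e^{-1})\big)V_{i-1}\le e^{-1/4}V_{i-1}.$$

Let $u^*$ minimize $\phi_N$ on $\mathcal U$. The function $\phi_N$ is $Ne^\Lambda/(32r)$-Lipschitz. Thus $\phi_N\le\phi_N(u^*)+N/16$ on the set $u^*+e^{-\Lambda}(\mathcal U-u^*)$. This subset of $\mathcal U$ has volume at least $e^{-n\Lambda}V_0=e^{-N/16}V_0$. Consequently,
$$e^{-\phi_N(u^*)-N/8}V_0\le V_N\le e^{-N/4}V_0,$$
so $\phi_N(u^*)\ge N/8$.

Write $t_+=\max_{0\le a\le1}at$ and apply the minimax theorem. We obtain $a\in[0,1]^N$ such that
$$\sum_ia_i\Big(4+\frac{\langle\hat g_i,u\rangle}{r\tilde\epsilon}\Big)\ge\frac N8\qquad\text{for all }u\in\mathcal U .$$
Taking $u=0$ gives $\sum_ia_i\ge N/32$. The weights $\lambda_i=a_i/\sum_ja_j$ have the required properties. ∎

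### B.3 Proof of Lemma 5

Define $c_i=\max\{\tilde\epsilon,\|e_i\|/\sqrt n\}$ and $X_i=e_ie_i^\top/(nc_i^2)$. Then
$$\mathbb E[c_i^2]\le2\tilde\epsilon^2,\qquad0\preceq X_i\preceq I,\qquad\mathbb E[X_i\mid\mathcal F_{i-1}]\preceq I/n .$$
We follow the argument of Ahlswede and Winter (2002). The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^{X_i}\preceq I+2X_i$, it gives
$$\mathbb E\operatorname{tr}e^{\sum_iX_i}\le n(1+2/n)^N .$$
By Jensen's inequality, $\mathbb E\|\sum_iX_i\|\le\log n+2N/n\le3N/n$.

For every $\|v\|\le1$, the Cauchy–Schwarz inequality gives
$$\sum_i|\langle e_i,v\rangle|\le\Big(\sum_ic_i^2\Big)^{1/2}\Big(n\Big\|\sum_iX_i\Big\|\Big)^{1/2}.$$
A second application bounds the expectation of the right side by $\sqrt{2N\tilde\epsilon^2}\sqrt{3N}\le3N\tilde\epsilon$. ∎

### B.4 Proof of Theorem 1

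*Errors.* Fix a round. Let $g_i$ be the average of $\nabla h_p$ on $[z_i,z_i']$, so that $\theta_i=\langle g_i,u_i\rangle$. Write the vector in Step 3(d), before its last projection, as $\Pi_{\mathcal W}g_i+e_i$. Set $e_i=0$ if that step is not executed.

Conditionally on everything preceding the batch, Lemma 1(a) gives $\mathbb E[e_ie_i^\top]\preceq\tilde\epsilon^2I$. Define
$$Z=\frac1N\sup_{\|v\|\le1}\sum_i|\langle e_i,v\rangle|+\frac1N\sum_{i:\,u_i\ne0}\frac{|\langle e_i,u_i\rangle|}{\|u_i\|}.$$
The direction $u_i$ is chosen before the batch. Hence Lemma 5 gives $\mathbb E[Z]\le4\tilde\epsilon$.

Let $\mathcal E$ be the event that the hypotheses of Lemma 3 hold and that $\|e_i\|\le\sqrt n\,\tilde\epsilon e^{\Lambda/2}$ for every batch of every round. There are $O(TN\Lambda)$ conditions, each failing with probability at most $e^{-\Lambda}$. For large $C_1$, we get $\mathbb P(\mathcal E^c)\le\tilde\epsilon/L$.

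*Rounds without an update.* Work on $\mathcal E$ and consider such a round. The point $y_p(x)$ lies within $5r/4$ of $\hat y$, so it is interior to $\mathcal Y_{\delta/2}$. It follows that
$$p=\nabla_yf_r(x,y_p(x)),\qquad\|p\|\le L,\qquad\|p^+-p\|\le\beta r\le\tilde\epsilon .\tag{5}$$
The halfspace in Step 3(d) contains zero. Therefore $\|\hat g_i\|\le2L+\|e_i\|\le\tilde\epsilon e^\Lambda/32$. By Lemma 4, the round records a pair $(\hat x,\hat y)$.

No descent test was passed, so $\theta_i\ge-3r\tilde\epsilon$ for all $i$. The halfspace thus contains $\Pi_{\mathcal W}g_i$, and the last projection moves the estimate by at most $|\langle e_i,u_i\rangle|/\|u_i\|$. It does nothing when $u_i=0$. Since $\lambda_i\le32/N$,
$$\Big\|\bar g-\Pi_{\mathcal W}\sum_i\lambda_ig_i\Big\|\le32Z .\tag{6}$$

Every segment $[z_i,z_i']$ lies within $8r$ of $(\hat x,\hat y)$. Proposition 1 and $9r<\delta$ imply
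$$g^\star\triangleq\sum_i\lambda_ig_i+(0,p)\in\partial_\delta f(\hat x,\hat y).$$

The point $u=0$ is feasible and interior to the ball constraint. The optimality conditions for $\hat u$ therefore give
$$\bar g+(v,0)=-a\hat u,\qquad v\in N_{\mathcal X}(\hat x),\quad a\ge0,$$
where $a=0$ unless $\|\hat u\|=r$. Since $\langle v,\hat u_x\rangle\ge0$,
$$r\|\bar g+(v,0)\|=a\|\hat u\|^2\le-\langle\bar g,\hat u\rangle\le4r\tilde\epsilon .\tag{7}$$
By (6) and (7), $R_x(g^\star)\le4\tilde\epsilon+32Z$.

For the dual residual, recall that $p^+\in N_{\mathcal Y}(\hat y)$.

- In case (a), the vector $\nabla f_r(x,y_p(x))$ belongs to $\partial_\delta f(\hat x,\hat y)$. By (5), its dual residual is at most $\tilde\epsilon$.
- In case (b), (6) and (7) give $\|g_y^\star-p\|\le4\tilde\epsilon+32Z$. By (5), $R_y(g^\star)\le5\tilde\epsilon+32Z$.

In either case, the relevant residual of the recorded pair is at most $5\tilde\epsilon+32Z$.

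*The output.* On $\mathcal E$, at least $T/2$ rounds record a pair, by Lemma 3. The residual of any feasible pair is at most $L$. Writing $Z_k$ for the error of round $k$, the expected residual of the output is at most
$$5\tilde\epsilon+\frac{64}T\sum_{k=1}^T\mathbb E[Z_k]+L\,\mathbb P(\mathcal E^c)\le262\tilde\epsilon<\epsilon .$$

*Oracle calls.* By Lemmas 1 and 2, the number of calls is
$$O\left(TN\Big(\frac{\Lambda L^2}{\epsilon^2}+\frac{\Lambda^3d_yL^2}{\mu\gamma}\Big)\right)
=O\left(\frac{\Lambda^2nL^2\bar\Delta}{\gamma\epsilon^2}+\frac{\Lambda^4nd_yL^2\bar\Delta}{\mu\gamma^2}\right).$$
Substituting $1/\gamma=O(1/(\delta\epsilon)+1/(\mu\delta^2))$ completes the proof. ∎

### B.5 Proof of Corollary 2

The regularized objective is strongly concave with parameter $\epsilon/(2(D_y+\delta))$. The regularizer has gradient norm at most $\epsilon/2$ on $\mathcal Y_\delta$. The new Lipschitz parameter is therefore at most $2L$, and the new primal gap is at most $\Delta+\epsilon D_y$.

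Each Goldstein subgradient of the regularized objective differs from one of $f$ by a vector $(0,v)$ with $\|v\|\le\epsilon/2$. Passing back to $f$ thus increases either residual by at most $\epsilon/2$. The result follows from Theorem 1, whose third term dominates. ∎

## C Proofs for Results in Section 5

The auxiliary notation in this appendix is local. We first build a function whose stationary points all reveal the last of $M+1$ hidden vectors. We then show that these vectors must be learned one at a time.

### C.1 A Long Chain in Low Dimension

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,1/400]$ and $1$ on $[1/200,\infty)$. Let
$$\omega(t)=(1-|t|)_+,\qquad\bar\omega(t)=\min\{1,(6-2|t|)_+\}.$$
Let $m$ be a positive integer and $M=m^2$. Suppose that $v_0,\dots,v_M\in\mathbb R^q$ satisfy
$$|\langle v_j,v_k\rangle-\mathbf 1_{j=k}|\le\alpha\qquad\text{for all }j,k.\tag{8}$$

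The variable is $(t,z,w)\in\mathcal X^0=[1,3M-1]\times\mathbb B^q\times m\mathbb B^q$, where $\mathbb B^q$ is the unit ball. Put
$$a_j=\langle v_j,z\rangle\quad(0\le j\le M),\qquad b_k=\langle v_{km},w\rangle/m\quad(0\le k\le m),$$
and $a_{-1}=a_{M+1}=0$.

Define two continuous clocks $\nu(t)$ and $\bar\nu(t)$ on $[0,3M]$, both starting at zero. On each block $[3km,3(k+1)m]$, the clock $\nu$ has slope $1$ on the first third, and $\bar\nu$ has slope $1/m$ on the last third. They are constant elsewhere. In particular, $0\le t-3m\bar\nu\le2m$.

Set $P=\sum_j\omega(\nu-j)\chi(a_j)$ and $\pi_k=\bar\omega(t/m-3k-1)$. Define
$$\begin{aligned}
V(t,z,w)={}&Bt-2B\Big[3m\sum_kk\,\omega(\bar\nu-k)\chi(b_k)+(t-3m\bar\nu)P\Big]-a_0\\
&-A\sum_j\bar\omega(\nu-j)(a_j-\tau)_+-\sum_k\pi_k\big[m(b_k+2)P+\chi(4b_k)a_{km}\big],\\
H(z)={}&-\sum_j\chi(a_j)(a_{j-1}+a_{j+1}).
\end{aligned}$$
Increasing $t$ gives descent when $z$ and $w$ correlate with the vectors selected by the clocks. The function $H$ points from each vector to its neighbors. The slow variable $w$ carries the accumulated decrease, which keeps the Lipschitz constant of order $\sqrt M$.

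**Lemma 6.** There are positive absolute constants $A,B,\alpha,m_0$ and $\tau\le10^{-4}$ such that the following hold under (8) for $m\ge m_0$.

(i) On $3\mathbb B^q$, at most $C$ indices satisfy $a_j\ge1/400$ at any point. The function $H$ and its first two derivatives are bounded by $C$ there.

(ii) On $\mathcal X^0_\tau$, the functions $V$ and $V+H$ are $Cm$-Lipschitz and bounded by $CM$ in absolute value.

(iii) If $x\in\mathcal X^0$ has $a_M<1/100$, there is a vector $e$ with $\|e\|\le2$ such that $\langle e,v\rangle\le0$ for all $v\in N_{\mathcal X^0}(x)$, and $\langle\nabla(V+H),e\rangle\le-1/2$ almost everywhere within distance $\tau/2$ of $x$.

*Proof.* Suppose that $k$ indices have $a_j\ge1/400$. Summing the corresponding vectors and using (8) gives $(k/400)^2\le9(k+\alpha k^2)$. For small $\alpha$, this bounds $k$ and proves (i).

On $\mathcal X^0_\tau$ we have $|a_j|,|b_k|\le1.01$. At any point, each sum involving $\omega$ or $\pi_k$ has at most two nonzero terms. The sum involving $\bar\omega(\nu-j)$ has at most six. Bounding and differentiating these terms proves (ii).

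For (iii), we compute
$$-\nabla_z(V+H)=\sum_j\big[E\,\omega(\nu-j)\chi'(a_j)+A\bar\omega(\nu-j)\mathbf 1_{a_j>\tau}+c_j\big]v_j,\tag{9}$$
where $E=2B(t-3m\bar\nu)+m\sum_k\pi_k(b_k+2)\ge0$ and
$$c_j=\chi'(a_j)(a_{j-1}+a_{j+1})+\chi(a_{j-1})+\chi(a_{j+1})+\mathbf 1_{j=0}+\sum_k\mathbf 1_{j=km}\pi_k\chi(4b_k).$$
By (i), $\sum_j|c_j|\le C_0$ for an absolute constant $C_0$.

Choose $A=4C_0+2$ and $B=13A+18$. Then take $\alpha$ and $\tau$ small enough that $(6A+C_0)(\alpha+3\tau)\le1/2$. Wherever $P$ is locally constant, the second line in the definition of $V$ has $t$-derivative at most $B-1$ in absolute value.

At the given point $x$, define the index sets
$$J=\{j:|\nu-j|<3/2\},\qquad I=\{k:|t/m-3k-1|\le9/4\}.$$
The set $J$ consists of at most three consecutive indices, and $|I|\le2$. Throughout the ball of radius $\tau/2$ around $x$:

- each $a_j$ and $b_k$ changes by at most $\tau$;
- $\omega(\nu-j)=0$ for $j\notin J$, and $\bar\omega(\nu-j)=1$ for $j\in J$;
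- $\omega(\bar\nu-k)=0$ for $k\notin I$, and $\pi_k=1$ for $k\in I$.

The conditions and directions in the following cases are evaluated at $x$.

*Case 1: $S=\{j\in J:2\tau<a_j<1/100\}$ is nonempty.* Take $e=\sum_{j\in S}v_j-0.03z$ in the $z$-block. If $\|z\|=1$, then $\langle e,z\rangle\le0$, which is the normal cone condition.

We have $\langle v_j,e\rangle\in[0.96,2]$ for $j\in S$, and $|\langle v_j,e\rangle|\le0.04$ otherwise. The first term in (9) is nonnegative and vanishes for $j\notin S$. The directional derivative is therefore at most
$$-A(0.96-5\cdot0.04)+2C_0\le-1 .$$

In the remaining cases, every $j\in J$ is either *on* ($a_j\ge1/100$) or *off* ($a_j\le2\tau$). The first term in (9) then vanishes on the ball.

*Case 2: some off index $j\in J$ equals $0$, or has an on neighbor in $J$, or equals $km$ with $k\in I$ and $b_k\ge1/500$.* Each alternative gives $c_j\ge1$ on the ball. Take $e=v_j-2\tau z$ in the $z$-block. It satisfies the normal cone condition, and (9) bounds the directional derivative by
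$$-1+(6A+C_0)(\alpha+3\tau)\le-1/2 .$$

If neither case applies, the indices of $J$ are all on or all off.

*Case 3: all are on.* Then $P=1$ on the ball. Let $S'=\{k\in I:b_k<1/100\}$.

If $S'$ is nonempty, take $e=\sum_{k\in S'}v_{km}-0.03w/m$ in the $w$-block. The normal cone condition holds as in Case 1. We have
$$-\nabla_wV=\sum_k\big[6Bk\,\omega(\bar\nu-k)\chi'(b_k)+\pi_k+4\pi_k\chi'(4b_k)a_{km}/m\big]v_{km}.$$
The first term is nonnegative and vanishes outside $S'$. The directional derivative is at most $-0.92+C/m$, which is at most $-1/2$ for large $m_0$.

If $S'$ is empty, the first bracket in $V$ equals $t$ on the ball, so $\partial_tV\le-1$. We also have $t<3M-1$, since otherwise $M\in J$ would be on. Take the unit vector that increases $t$.

*Case 4: all are off, and Case 2 does not apply.* Then $P=0$ on the ball. Also $0\notin J$, so $t>1$.

Suppose that $\omega(\bar\nu-k)$ has positive derivative somewhere in the ball. At that point $\nu=km$, so $km\in J$ and $k\in I$. Since Case 2 fails, $b_k<1/500$, and hence $\chi(b_k)=0$ on the ball. The first bracket in $V$ is therefore nonincreasing in $t$, and $\partial_tV\ge1$. Take the unit vector that decreases $t$. ∎

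### C.2 The Cost of Following the Chain

For $\xi=(\xi_0,\dots,\xi_M)$ with independent blocks $\xi_j\sim\mathcal N(0,I/q)$, define
$$H(z;\xi)=H(z)-\sigma\sum_j\chi(\langle v_j,z\rangle)\langle\xi_j,z\rangle .$$
A *chain query* consists of $x=(t,z,w)\in\mathcal X^0_\tau$, a point $z'\in3\mathbb B^q$ and a sample index $l$. It returns both $V(x)$ and $H(z';\xi^{(l)})$.

**Lemma 7.** Let $\sigma\ge1$, $q\ge C\log(2M\sigma)$ and $N_0=\lfloor\tau^2q\sigma^2/200\rfloor$. Consider any randomized algorithm that makes fewer than $MN_0$ chain queries and outputs a point of $\mathcal X^0$. There are vectors satisfying (8) for which its output has $a_M\le\tau$ with probability at least $2/3$.

*Proof.* Draw the $v_j$ independently from $\mathcal N(0,I/q)$. By Bernstein's inequality, (8) fails with probability at most $2(M+1)^2e^{-cq}$.

Say that a query has *level at most $i$* if $\langle v_j,z\rangle$, $\langle v_j,w\rangle/m$ and $\langle v_j,z'\rangle$ are at most $\tau$ for all $j>i$. Such a query has two properties.

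- The value of $V$ is unchanged if all $v_j$ with $j>i$ are replaced by zero. The only term that needs checking is $\pi_kb_kP$ with $km>i$. Here $\pi_k>0$ implies $\nu\ge km$, and hence $P=0$.
- Only the summands $j\le i$ of $H(z';\xi)$ remain.

The answer is thus determined by $v_0,\dots,v_i$, the noise blocks with index below $i$, and the scalar
$$\langle v_{i+1}+\sigma\xi_i^{(l)},\,z'\rangle .\tag{10}$$

Treat the output as a final query. Split the queries into stages $i=0,\dots,M-1$, each of length $N_0$. Consider an idealized run that uses the truncated formulas above throughout stage $i$. It agrees with the real run provided that every query of stage $i$ has level at most $i$.

Fix a stage $i$ of the idealized run. Condition on the algorithm's random seed, on $v_0,\dots,v_i$, and on all noise blocks with index below $i$. This determines the earlier stages and leaves the law of $v_{i+1}$ unchanged. Reveal the scalar (10) after each query.

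Orthogonalize $z'$ against the earlier vectors queried with the same sample in this stage. Each informative observation is then equivalent to $\langle v_{i+1},u\rangle$ plus independent $\mathcal N(0,\sigma^2/q)$ noise, for a unit vector $u$ determined by the past. At any time in the stage, the posterior of $v_{i+1}$ is therefore $\mathcal N(\hat v,\Sigma)$ with
$$\Sigma=\frac1q\Big(I+\sigma^{-2}\sum uu^\top\Big)^{-1}\preceq\frac Iq,\qquad
\operatorname{tr}\Sigma\ge1-\frac{N_0}{q\sigma^2}\ge1-\frac{\tau^2}{200}.$$

Suppose $\|\hat v\|\ge\tau/6$. Then the posterior second moment of $\|v_{i+1}\|$ is at least $1+\tau^2/50$. Its variance is at most $1/q$, by the Gaussian Poincaré inequality. For large $q$, Chebyshev's inequality shows that the event $\|v_{i+1}\|^2\ge1+\tau^2/100$ has posterior probability at least $1/2$. Its unconditional probability is at most $e^{-cq}$. Hence
$$\mathbb P(\|\hat v\|\ge\tau/6)\le2e^{-cq}.$$

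Together with the Gaussian tail of $v_{i+1}-\hat v$, this gives $\mathbb P(\langle v_{i+1},u\rangle>\tau)\le3e^{-cq}$ for every $u$ of norm at most $3$ that is determined by the past. The same bound holds for $v_j$ with $j>i+1$, because these vectors are independent of the past.

By a union bound, the probability that (8) fails or that some query exceeds its level is at most $CM^2N_0e^{-cq}\le1/4$. Averaging over the vectors that satisfy (8) proves the lemma. ∎

### C.3 Proof of Theorem 3

For a small absolute constant $c_1$, set
$$\ell=\frac{8\delta}\tau,\qquad\Gamma=10\ell\epsilon,\qquad m=\Big\lfloor c_1\sqrt{\Delta/(\delta\epsilon)}\Big\rfloor .$$
Take the constant $c$ in the theorem sufficiently small in terms of $c_1$. The conditions on $\epsilon$ then give $m_0\le m\le c_1L/\epsilon$ and $\epsilon\le cL$.

Let $\mathcal X=\ell\mathcal X^0$, with any unused coordinates fixed at zero. Write $x/\ell=(t,z,w)$, and put $f_0(x)=\Gamma(V(t,z,w)+H(z))$. By Lemma 6(ii), the oscillation of $f_0$ on $\mathcal X$ is at most $C\Gamma M\le\Delta$.

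*Stationarity reveals the last vector.* Suppose that $g\in\partial_\delta f_0(x)$ and $x^+=\Pi_{\mathcal X}(x-\eta g)$ satisfy $\|x-x^+\|/\eta\le2\epsilon$. Then
$$\|x-x^+\|\le2\delta,\qquad g\in\partial_{3\delta}f_0(x^+),\qquad\operatorname{dist}(-g,N_{\mathcal X}(x^+))\le2\epsilon .$$
Note that $3\delta/\ell<\tau/2$, and that inequalities holding for almost every gradient pass to Clarke subgradients. If $x^+/\ell$ had $a_M<1/100$, Lemma 6(iii) would force the last distance to be at least $\Gamma/(4\ell)>2\epsilon$. Thus $x^+/\ell$ has $a_M\ge1/100$, and so $x/\ell$ has $a_M>\tau$.

In both instances below, one chain query simulates one oracle call. By Lemma 7, an algorithm with $Q<MN_0$ has expected stationarity measure at least $4\epsilon/3$ on some instance. Therefore
$$Q\ge MN_0=\Omega\Big(\frac{\Delta}{\delta\epsilon}\,q\sigma^2\Big).\tag{11}$$

To verify Assumption 1, we use two bounds. By Lemma 6(i), the function $H(\cdot;\xi)$ is $C(1+\sigma\max_j\|\xi_j\|)$-Lipschitz on $3\mathbb B^q$. Also, $\mathbb E\max_j\|\xi_j\|^2\le C$, since $q\ge\log(M+1)$.

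*(a)* Take $q=\lfloor(d_x-1)/2\rfloor$ and $\sigma=c_1L/\epsilon$. Let $\mathcal Y$ be the ball of diameter $\min\{D_y,\delta\}$ centered at zero, and set
$$F(x,y;\xi)=\Gamma\big(V(t,z,w)+H(z;\xi)\big)-\frac\mu2\|y\|^2 .$$
The root-mean-square Lipschitz constant is at most $C\epsilon(m+\sigma)+2\mu\delta\le L$, so Assumptions 1–3 hold. The $x$-component of any element of $\partial_\delta f(x,y)$ lies in $\partial_\delta f_0(x)$. Hence (11) applies and proves (a).

*(b)* Take
$$q=\min\{\lfloor(d_x-1)/2\rfloor,d_y\},\qquad\lambda=\frac{c_1L}\epsilon,\qquad R=\sqrt{\frac{\Gamma\lambda}\mu},\qquad\sigma=\frac{c_1LR}\Gamma .$$
Then $R=\Theta(\sqrt{\delta L/\mu})$, and the hypotheses give $\delta\le R\le D_y/4$. Let $\mathcal Y=2R\,\mathbb B^{d_y}$ and
$$F(x,y;\xi)=\Gamma\Big(V(t,z,w)+H(y/R;\xi)-\lambda\|y/R-z\|-\lambda\|y/R-z\|^2\Big).$$
Here $H$ reads the first $q$ coordinates, and $z$ is padded with zeros.

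The root-mean-square Lipschitz constant is at most $C\epsilon(m+\lambda)+C\Gamma\sigma/R\le L$. Since $\epsilon\le cL$, the number $\lambda$ exceeds the bounds on $\nabla H$ and $\nabla^2H$ in Lemma 6(i).

The Hessian bound makes $f$ strongly concave on $\mathcal Y_\delta$ with parameter $\Gamma\lambda/R^2=\mu$. The gradient bound makes $y=Rz$ its maximizer. Thus $\Phi=f_0$ on a neighborhood of $\mathcal X_\delta$, and (11) applies. Substituting $\sigma^2=\Theta(L^3/(\mu\delta\epsilon^2))$ proves (b). ∎
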